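# On the worst sequences for convolutional minimizers: a square-root law for density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian convolutional filter followed by max-pooling is a minimizer scheme, and experiments have found it sparser than random minimizers on repetitive DNA. Random minimizers, however, come with a guarantee: their expected density is $2/(w+1)$ on every sequence without nearby repeated k-mers. We ask what a Gaussian filter guarantees.

We show that its worst-case expected density is $\sqrt{\min(k,w)}/w$ up to a factor $O(\ln^{3/2}w)$, over any alphabet. For long filters the logarithm disappears: the worst case lies between $(2/\sqrt\pi-o(1))/\sqrt w$ and $(2+o(1))/\sqrt w$, and a tandem repeat achieves the lower value. For short filters the full factor $\ln^{3/2}w$ is necessary. On real-valued inputs the worst case is 1, so the guarantee comes from the categorical encoding.

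## 1 Introduction

Minimizers [1,2] shrink a sequence by keeping one k-mer from each window of $w$ consecutive k-mers. The fraction of positions kept, called the density, governs the size of the resulting index. Much work has gone into lowering it on random sequences [3,4,5] and into bounding how low it can go [6]. Genomes are far from random, though, so it matters that the original analysis of random minimizers [1] is valid sequence by sequence. It averages only over the hash function.

Yu [7] observed that a convolutional filter with max-pooling is a minimizer scheme, and that Gaussian initialization makes its hash function random. This hash function gives similar values to similar k-mers, so the density now depends on the sequence. In Yu's experiments on mutated tandem repeats and human telomeres, the dependence was favorable. How unfavorable can it be?

We prove three technical theorems and combine them into our Main Theorem 4. The worst-case density is
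$$\frac{\sqrt{\min(k,w)}}{w}$$
up to a factor $O(\ln^{3/2}w)$. We also find its exact order in two regimes. It is $\Theta(1/\sqrt w)$ when $k\ge w\ln^{13}w$, and $\Theta(\sqrt k\,\ln^{3/2}w\,/w)$ when $\ln^3w\le k\le w^{1/2-\varepsilon}$. In both regimes the lower bound comes from a sequence on which random minimizers have their usual density. Thus a Gaussian filter can be worse than a random minimizer by an unbounded factor, yet for large $w$ max-pooling sparsifies every categorical input.

To our knowledge the question has not been studied. The closest result comes from smoothed analysis. Beier, Röglin and Vöcking [8] show that a Gaussian linear function sets $O(k^2)$ records in expectation along any list of binary vectors of length $k$. This gives density $O(k^2/w)$ on binary sequences, which says nothing once $k\ge\sqrt w$.

## 2 Building blocks

### 2.1 Gaussian filters

Let $\Sigma$ be a finite alphabet with at least two letters. To avoid end effects we use circular sequences, written as periodic sequences $x=(x_t)_{t\in\mathbb Z}$. We write $\operatorname{avg}$ for the long-run average over $t$. Let $d(s,t)$ be the Hamming distance between the k-mers starting at $s$ and $t$.

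A Gaussian filter has independent standard normal weights $g_j(\sigma)$, for $0\le j<k$ and $\sigma\in\Sigma$. Applied to the one-hot encoding of $x$, it produces the scores
$$Y_t=\sum_{j=0}^{k-1}g_j(x_{t+j}).$$
We have $\operatorname{Var}(Y_s-Y_t)=2d(s,t)$, and so the triangle inequality gives
$$\operatorname{Cov}(Y_t-Y_s,\;Y_t-Y_{s'})=d(t,s)+d(t,s')-d(s,s')\ge0. \tag{1}$$

### 2.2 Minimizers and density

Fix $w\ge2$. Max-pooling outputs $M_t=\max_{t-w<s\le t}Y_s$.

**Definition 1.** The *expected density* of $x$ is $\rho(x)=\operatorname{avg}\Pr(M_t\ne M_{t-1})$. The *worst-case density* is $D(k,w)=\sup_x\rho(x)$.

This is the relative size of the pooled output after consecutive duplicates are removed. Call $x$ *locally distinct* if any $w+1$ consecutive k-mers are distinct. On such sequences $\rho(x)$ is the usual expected fraction of selected positions, and a random order on k-mers achieves exactly $2/(w+1)$ [1].

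Define
$$L_t=\Pr(Y_t>Y_{t-a}\text{ for }1\le a\le w),\qquad R_t=\Pr(Y_t>Y_{t+a}\text{ for }1\le a\le w).$$
The output rises when the entering score beats the previous $w$ scores. It falls when the departing score beats the next $w$. Hence
$$\rho(x)=\operatorname{avg}(L_t+R_t).$$
Reversing the sequence exchanges $L$ and $R$.

### 2.3 Gaussian tools

We use four standard facts. The letters $c,C$ denote positive constants that may change from line to line.

- **Slepian's inequality** [9]. Suppose centered Gaussian vectors $U,U'$ have equal variances and $\operatorname{Cov}(U_i,U_j)\le\operatorname{Cov}(U'_i,U'_j)$ for all $i,j$. Then $\Pr(\min U_i>y)\le\Pr(\min U'_i>y)$.
- **Concentration** [10]. A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\lambda^2/2}$ for all real $s$. Each tail at distance $r$ from the mean therefore has probability at most $e^{-r^2/2\lambda^2}$.
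- **Maxima** [10]. The maximum of $n$ centered Gaussians of variance at most $v$ has mean at most $\sqrt{2v\ln n}$.
- **Sparre Andersen's formula** [11]. A random walk with i.i.d. symmetric continuous steps is positive at times $1,\dots,n$ with probability $u_n=\binom{2n}{n}4^{-n}$. For $n\ge1$ we have $1/(2\sqrt n)\le u_n\le1/\sqrt{\pi n}$, and $u_n\sim1/\sqrt{\pi n}$.

## 3 Proofs

Our first goal is to show that the pooled output cannot rise very often. We prove that each rise is fairly large and that the total rise is small. Aurzada, Guillotin-Plantard and Pène [12] use this accounting for processes with stationary increments. Our scores need not have stationary increments, and their differences can live on many scales.

The size of a rise is controlled by the following lemma. The shift in its proof is the standard capacity argument (see [13]). What we need in addition is that nonnegative correlations let us bound the capacity in terms of $F(0)$ alone.

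**Lemma 1.** *Let $Z_1,\dots,Z_n$ be jointly Gaussian standard normals with nonnegative correlations, and let $F(y)=\Pr(\min_iZ_i>y)$. Then for $y\ge0$,*
$$F(y)\ge F(0)^{(1+\sqrt{2\pi}\,y)^2}.$$
*In particular, if $F(0)\ge1/w$ and $0\le y\le1$, then $F(y)\ge w^{-12y}F(0)$.*

*Proof.* Write $Z_i=\langle z_i,g\rangle$ with $g$ a standard Gaussian vector. Let $A=\{\min_iZ_i>0\}$ and $\Pr(A)=e^{-\ell}$. Slepian's inequality shows that $\ell$ is finite.

Let $v=\sum_i\lambda_iz_i$ be the point of least norm in the convex hull of the $z_i$. Then $|v|^2\ge\sum_i\lambda_i^2>0$, and $\langle v,z_i\rangle\ge|v|^2$ for every $i$.

The function $f(g)=\sum_i\lambda_i\max(-Z_i,0)$ has mean $1/\sqrt{2\pi}$ and vanishes on $A$. Almost everywhere, its gradient is the negative of a subsum of $\sum_i\lambda_iz_i$. Since all $\langle z_i,z_j\rangle\ge0$, each subsum has norm at most $|v|$. Concentration gives $e^{-\ell}\le e^{-1/(4\pi|v|^2)}$. Thus $h=v/|v|^2$ satisfies
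$$|h|^2\le4\pi\ell,\qquad \langle h,z_i\rangle\ge1\quad\text{for all }i.$$

Put $\mu=\mathbb E[\langle h,g\rangle\mid A]$. Jensen's inequality gives $e^{s\mu}\le e^{\ell+s^2|h|^2/2}$ for all $s>0$, so $\mu\le|h|\sqrt{2\ell}$. On the translate $A+yh$ every $Z_i$ exceeds $y$. Changing variables and applying Jensen again,
$$F(y)\ge\mathbb E\big[1_A\,e^{-y\langle h,g\rangle-y^2|h|^2/2}\big]\ge e^{-\ell-y\mu-y^2|h|^2/2}\ge e^{-\ell(1+\sqrt{2\pi}y)^2}.$$
The last assertion follows from $2\sqrt{2\pi}+2\pi<12$. ∎

**Theorem 1.** *For every sequence $x$ and every set $B$ of $w$ consecutive positions,*
$$\sum_{t\in B}(L_t+R_t)\le C\sqrt{\min(k,w)}\,\ln^{3/2}w,$$
*where $C$ is an absolute constant.*

*Proof.* By reversal it suffices to treat $L_t$, and we may take $B=\{1,\dots,w\}$. Let $\delta$ be the least value of $d(t,t-a)$ over $t\in B$ and $1\le a\le w$. Suppose it is attained at $t=t^*$ and $a=p$, and put $\bar\delta=\max(\delta,1)$.

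*Each rise is large.* Suppose $t\in B$ and $L_t\ge1/w$. Then no $d(t,t-a)$ with $1\le a\le w$ is zero, so all of them are at least $\bar\delta$. By (1), Lemma 1 applies to
$$Z_a=\frac{Y_t-Y_{t-a}}{\sqrt{2d(t,t-a)}}.$$
Taking $y=1/(2\ln w)$ gives $\Pr(M_t-M_{t-1}>y\sqrt{2\bar\delta})\ge e^{-6}L_t$. The positions with $L_t<1/w$ contribute at most 1 in total, so
$$\sum_{t\in B}L_t\le1+\frac{C\ln w}{\sqrt{\bar\delta}}\;\mathbb E\sum_{t\in B}(M_t-M_{t-1})_+ . \tag{2}$$

*The total rise is small.* For $0\le t\le w$, the output $M_t$ is the larger of $\max_{t-w<s\le0}Y_s$ and $\max_{0<s\le t}Y_s$. The first is nonincreasing in $t$ and the second is nondecreasing. Hence $M_t$ first falls and then rises, and its total rise is $M_w-\min_{0\le t\le w}M_t$. Every window meets every residue class modulo $p$, so
$$\sum_{t\in B}(M_t-M_{t-1})_+\le\max\{Y_{s'}-Y_s:\ s,s'\in(-w,w],\ s\equiv s'\!\!\pmod p\}. \tag{3}$$

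We claim that each pair in (3) is close in Hamming distance. Call $i$ a *defect* if $x_i\ne x_{i+p}$. The interval $I=[t^*-p,\,t^*-p+k)$ contains exactly $\delta$ defects.

Order the pair so that $s'=s+mp$ with $0\le m<2w$. If $x_{s+j}\ne x_{s'+j}$, then $s+j+lp$ is a defect for some $0\le l<m$. When $2w\le j<k-2w$, this defect lies in $I$. Each defect accounts for at most $m$ values of $j$, so $d(s,s')\le4w+2w\delta$. Also $d(s,s')\le k$, and therefore
$$d(s,s')\le6\min(k,w)\,\bar\delta.$$

There are at most $4w^2$ pairs, so the right side of (3) has mean at most $C\sqrt{\min(k,w)\,\bar\delta\ln w}$. On substituting into (2), the scale $\bar\delta$ cancels. ∎

For long filters a different argument removes the logarithm. A position that often beats both its past and its future is often a local maximum, and local maxima are rare. We show that most positions are about as likely to beat their past as their future.

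**Theorem 2.** *As $w\to\infty$, uniformly over $k\ge w\ln^{13}w$, alphabets and sequences,*
$$\rho(x)\le\frac{2+o(1)}{\sqrt w}.$$

*Proof.* By (1), the differences $Y_t-Y_{t-a}$ are nonnegatively correlated with the differences $Y_t-Y_{t+b}$. Compare them with two independent families using Slepian's inequality. This shows that $Y_t$ beats all other scores within distance $w$ with probability at least $L_tR_t$. That event occurs for at most one of any $w+1$ consecutive positions, so
$$\operatorname{avg}(L_tR_t)\le\frac1{w+1}. \tag{4}$$

Put $\eta=\ln^{-7}w$. Call $t$ *balanced* if, for all $0\le a<b\le w$, the distances $d(t-a,t-b)$ and $d(t+a,t+b)$ are within a factor $1+\eta$ of each other.

**Lemma 2.** *If $t$ is balanced, then $L_t+R_t\le2/w+(2+o(1))\sqrt{L_tR_t}$.*

*Proof.* By symmetry we may assume $L_t\ge R_t$. We may also assume $L_t\ge1/w$, since otherwise there is nothing to prove. Then all the distances $d(t,t\pm a)$ with $1\le a\le w$ are positive. Let $Z_a$ and $Z'_a$ be the standardized versions of $Y_t-Y_{t-a}$ and $Y_t-Y_{t+a}$.

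We first compare correlations. For $a\ne b$, write $\alpha=d(t,t-a)$, $\beta=d(t,t-b)$ and $\gamma=d(t-a,t-b)$, labelled so that $\alpha\le\beta$. The correlation of $Z_a$ and $Z_b$ is
$$r=\frac{\alpha+\beta-\gamma}{2\sqrt{\alpha\beta}}\in\big[0,\sqrt{\alpha/\beta}\,\big],$$
by the triangle inequality. Let $r'$ be the correlation of $Z'_a$ and $Z'_b$.

If $\alpha\le\eta\beta$, then $r$ and $r'$ both lie in $[0,2\sqrt\eta]$. Otherwise, passing from $r$ to $r'$ changes the numerator by at most $4\eta\beta$ and the denominator by a factor of at most $1+\eta$. This gives $|r-r'|\le2\eta\sqrt{\beta/\alpha}+\eta$. In both cases $|r-r'|\le\kappa:=3\sqrt\eta$.

We absorb this error by adding noise, as in [14]. Let $\omega_0,\dots,\omega_w$ be fresh independent standard normals. Slepian's inequality gives
$$\Pr\big(\min_a(Z_a+\sqrt\kappa\,\omega_a)>y\big)\le\Pr\big(\min_a(Z'_a+\sqrt\kappa\,\omega_0)>y\big).$$
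Take $y=\sqrt{8\kappa\ln w}$, so that $\Pr(\sqrt\kappa\,\omega_0>y)\le w^{-4}$. It follows that $\Pr(\min_aZ_a>2y)\le R_t+2w^{-3}$.

By Lemma 1, the left side is at least $w^{-24y}L_t$. Since $y\ln w=O(\ln^{-1/4}w)$ and $L_t\ge1/w$, we conclude that $R_t\ge(1-o(1))L_t$. ∎

The next lemma uses a collision of subset sums, in the spirit of arguments for sparsifying Cayley graphs [15].

**Lemma 3.** *The fraction of blocks $B_j=[jw,(j+1)w)$ that contain an unbalanced position is $O(\ln^{-2}w)$.*

*Proof.* For an interval $I$, let $e_a(I)$ count the $i\in I$ with $x_i\ne x_{i+a}$. Thus $d(s,s+a)=e_a([s,s+k))$. Define a margin and a core by
$$I_j=[jw-w,\ jw+2w),\qquad J_j=[jw+2w,\ jw+k-w).$$
For $t\in B_j$, the two distances compared in the definition of balance have a common lag $a\le w$. Both lie between $e_a(J_j)$ and $e_a(J_j)+e_a(I_j)+e_a(I_j+k)$. So every position of $B_j$ is balanced unless some $1\le a\le w$ satisfies
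$$e_a(I_j)>\tfrac\eta2\,e_a(J_j)\qquad\text{or}\qquad e_a(I_j+k)>\tfrac\eta2\,e_a(J_j).$$
We count the indices $j$ of the first kind. The second kind is handled identically, using $I_j+k$ and listing the indices in decreasing order.

Let $m=\lceil2\log_2w\rceil$, and let $I^+$ denote $I$ extended by $mw$ on each side. Suppose $a=\pm a_1\pm\dots\pm a_r$ with $r<m$ and $1\le a_i\le w$. Walking from a position to the one $a$ places later along these steps shows that
$$e_a(I)\le\sum_{i=1}^re_{a_i}(I^+). \tag{5}$$

Consider the indices of the first kind within a range of $\lfloor k/2w\rfloor$ consecutive integers, and choose a witnessing lag $a$ for each. Sort them by their residue modulo $2m+3$ and by the dyadic interval $[T,2T)$ containing $e_a(I_j)\in[1,3w]$. This makes $O(\ln^2w)$ classes.

Let $j_1<\dots<j_n$ be one class, with lags $a_1,\dots,a_n$. The intervals $I^+_{j_l}$ with $l>i$ are disjoint and lie in $J_{j_i}$. Hence
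$$\sum_{l>i}e_{a_i}(I^+_{j_l})\le e_{a_i}(J_{j_i})<4T/\eta\qquad\text{for each }i.$$
Suppose $n>4m^2/\eta$. For a uniformly random $m$-element set $S\subseteq\{1,\dots,n\}$, the sum of $e_{a_i}(I^+_{j_l})$ over pairs $i<l$ in $S$ has mean at most $4m^2T/(\eta n)<T$. Fix an $S$ for which this sum is below $T$.

Since $2^m>mw+1$, two distinct subsets of $S$ have the same sum of lags. Cancel their common elements, and let $l$ be the largest element that remains. Then $a_l$ is a signed sum of distinctly indexed lags $a_i$ with $i\in S$ and $i<l$. By (5), $e_{a_l}(I_{j_l})<T$, a contradiction.

So the range contains $O(\eta^{-1}\ln^4w)=O(\ln^{11}w)$ indices of the first kind. Its length is of order at least $\ln^{13}w$, which proves the lemma. ∎

By Theorem 1 and Lemma 3, the unbalanced positions contribute $O(w^{-1/2}\ln^{-1/2}w)$ to $\rho(x)$. By Lemma 2, Cauchy–Schwarz and (4), the balanced positions contribute at most $2/w+(2+o(1))/\sqrt{w+1}$. This proves Theorem 2. ∎

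For short filters the logarithms in Theorem 1 are real. We build a sequence in which the filter keeps finding slight improvements to its best k-mer.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. If $w$ is large and $\ln^3w\le k\le w^{1/2-\varepsilon}$, then some locally distinct binary sequence satisfies*
$$\rho(x)\ge c_\varepsilon\frac{\sqrt k\,\ln^{3/2}w}{w}.$$

*Proof.* A *record* of a list is an entry exceeding all earlier entries. We first combine a random walk with a cube listed in binary order. The cube is a standard lower-bound example for Pareto optima [8,16].

**Lemma 4.** *Let $\chi_1,\dots,\chi_m,\zeta_1,\dots,\zeta_b$ be i.i.d. centered Gaussians of positive variance, with $m$ large. List the values*
$$\chi_1+\dots+\chi_j+\sum_{i=1}^bz_i\zeta_i,\qquad 0\le j\le m,\quad z\in\{0,1\}^b,$$
*in increasing order of $j$ and, for each $j$, in increasing order of $\sum_iz_i2^i$. With probability at least $1/4$, the list has at least $cb\sqrt m$ records.*

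*Proof.* Scale the variance to 1. The waiting times between records of the walk $\chi_1+\dots+\chi_j$ are i.i.d., with $\Pr(\tau>j)=u_j$. Hence $\mathbb E\min(\tau,m+1)\le3\sqrt m$. By Markov's inequality, $\lfloor\sqrt m/12\rfloor$ new records occur by time $m$ with probability at least $3/4$. The improvements at successive records are also i.i.d., and each exceeds 1 with probability at least $\Pr(\chi_1>1)$. So with probability at least $1/2$, the walk has $c\sqrt m$ records that improve by more than 1.

Now consider the cube on the first $i$ bits alone. The *depth* of an entry is the maximum of the cube minus that entry. Let $\mathcal D_i$ be the set of depths of the records, so $\mathcal D_0=\{0\}$. If $\zeta_i\le0$ then $\mathcal D_i=\mathcal D_{i-1}$. Otherwise,
$$\mathcal D_i=(\mathcal D_{i-1}\cap[0,\zeta_i))\cup(\zeta_i+\mathcal D_{i-1}).$$
Put $\phi_i(y)=y-\max(\mathcal D_i\cap[0,y])$. Then $\phi_i(y)=\phi_{i-1}(y-\zeta_i)$ if $0<\zeta_i\le y$, and $\phi_i(y)=\phi_{i-1}(y)$ otherwise. Thus $\phi_b(y)$ is what remains of $y$ after we subtract $\zeta_b,\dots,\zeta_1$ in turn, skipping those that are negative or do not fit.

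The normal density exceeds $1/5$ on $[0,1]$, so a remainder $r\le1$ decreases by at least $r^2/10$ in expectation at each step. By Jensen's inequality, the mean remainder $\mu$ decreases by at least $\mu^2/10$. Hence $\mathbb E\phi_b(y)\le10/b$ for $0\le y\le1$.

The $\nu$ points of $\mathcal D_b\cap[0,1)$ cut $[0,1)$ into $\nu$ intervals, so $\int_0^1\phi_b\ge1/(2\nu)$ by Cauchy–Schwarz. Therefore $\mathbb E(1/\nu)\le20/b$, and $\nu\ge b/40$ with probability at least $1/2$.

The walk and the cube are independent. Whenever the walk improves its record by more than 1, all $\nu$ of these cube records are records of the full list. ∎

*The sequence.* Use the alphabet $\{\pm1\}$. Up to a common shift and scale, the score of a k-mer $v$ is then $\langle v,\xi\rangle$, where $\xi$ is standard Gaussian in $\mathbb R^k$. Put
$$\Lambda=\ln w,\qquad m=\lfloor k/\Lambda\rfloor,\qquad b=\lfloor\varepsilon\log_2w\rfloor,\qquad n=\lfloor w^\varepsilon\rfloor.$$

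A *tag* $q$ has three parts: a step word $(+1)^j(-1)^{m-j}$, a word of $b$ signs, and a label of $\lceil\log_2w\rceil$ signs. Since $k\ge\Lambda^3$, a tag has length $O(m)$. A *unit* is a word $Uqq$ of length $k$. Its *body* $U$ has length $k'=k-O(k/\Lambda)$.

One period of $x$ consists of segments $0,1,\dots,n$, and all units in segment $i$ have the same body $U_i$.

- For $i\ge1$, segment $i$ has $(m+1)2^b$ units. Their label is $i$, and the other two parts of the tag run through the list of Lemma 4.
- Segment 0 has $\lceil w/k\rceil$ units. Their labels are distinct and unused elsewhere, and the other two parts are fixed.

Segments $1,\dots,n$ have total length at most $k^2w^{2\varepsilon}\le w$, so the period lies in $(w,3w]$. All units in a period have different tags.

The *phase* $r\in[0,k)$ of a k-mer is its starting offset in a unit. Its *type* is $\tau=(r,i,i')$, where $i$ and $i'$ are the segments of that unit and of the next one. Let $\beta_\tau$ be the k-mer with its tag letters replaced by 0. This vector depends only on the type, and $|\beta_\tau|^2=k'$.

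Choose the letters of the bodies independently and uniformly. In $\langle\beta_\tau,\beta_{\tau'}\rangle$, some terms may pair a body letter with itself, which requires equal phases. The other terms are products of two distinct letters, and each letter appears in at most two of them. These terms split into three groups of independent signs. By Hoeffding's inequality and a union bound, we can fix bodies such that, for every pair of types,
$$\big|\langle\beta_\tau,\beta_{\tau'}\rangle-\#\{\text{letters paired with themselves}\}\big|\le C\sqrt{k\Lambda}\le Ck/\Lambda. \tag{6}$$

By (6), k-mers of different phases have inner product $O(k/\Lambda)$, so they are distinct. Every k-mer contains a complete copy of the tag of its own unit or of the next unit. The phase determines which of these it contains, and where. So k-mers of equal phase within a period are also distinct, and $x$ is locally distinct.

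*The tags contribute little to a score.* Let $H_r$ be the largest value of $|\langle v-\beta_\tau,\xi\rangle|$ over k-mers $v$ of phase $r$, where $\tau$ is the type of $v$. It depends only on the weights at the $O(m)$ tag positions of phase $r$. It is therefore $C\sqrt m$-Lipschitz, and it is independent of $\langle\beta_\tau,\xi\rangle$ for each type $\tau$ of phase $r$.

The step words occupy at most three fixed intervals of length at most $m$, and change sign at most once in each. Their contribution has expected maximum $O(\sqrt m)$ by Doob's inequality. The other tag letters contribute $O(\Lambda)=O(\sqrt m)$. Concentration now gives
$$\mathbb EH_r\le C\sqrt m,\qquad\mathbb Ee^{sH_r}\le e^{Cs\sqrt m+Cs^2m}\quad(s\ge0). \tag{7}$$

*Each type has a fair chance to lead.* Fix $1\le i\le n$ and $k/3\le r\le2k/3$, and let $\sigma=(r,i,i)$. The k-mers of type $\sigma$ are the *targets*. One target starts in each unit of segment $i$ except the last, and it contains both copies of that unit's tag. Up to a common shift, the target scores form the list of Lemma 4 with its last entry removed.

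The *rivals* are the other k-mers that start in segments $0,\dots,i$, before the last unit of segment $i$. They have at most $3ik$ types. Segment 0 has length at least $w$, so each of the $w$ k-mers preceding a target is a rival or an earlier target.

By (6), every rival $v$ satisfies $\langle v,\beta_\sigma\rangle\le Ck/\Lambda$, with one exception. The exception is the single k-mer $v^*$ of type $(r,i-1,i)$, for which $\langle v^*,\beta_\sigma\rangle\le r+Ck/\Lambda\le\frac34k'$.

Let $\bar\Phi$ be the standard normal tail. We use the bound
$$\bar\Phi(\theta-h)\le e^{(\theta+1)h}\,\bar\Phi(\theta)\qquad(\theta,h\ge0), \tag{8}$$
which holds because the normal hazard rate on $(-\infty,\theta]$ is at most $\theta+1$. Define $\theta$ by $\bar\Phi(\theta)=c_1/(ik)$, where $c_1$ is a small constant. Then $\theta\to\infty$, and $\theta\le2\sqrt\Lambda$ for large $w$.

Consider a type of phase $r'$. By (7) and (8), the probability that one of its k-mers scores above $\theta\sqrt{k'}$ is at most
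$$\mathbb E\,\bar\Phi\big(\theta-H_{r'}/\sqrt{k'}\big)\le C\bar\Phi(\theta),$$
with $C$ independent of $c_1$. So some rival scores above $\theta\sqrt{k'}$ with probability at most $3Cc_1$.

Write $\xi=Z\beta_\sigma/\sqrt{k'}+\xi'$, where $\xi'\perp\beta_\sigma$. Then $Z$ is standard normal and independent of $\xi'$. The vector $\xi'$ is the average of $\xi$ and its reflection, which has the same law. The preceding bound therefore holds for $\xi'$ with twice the probability.

Let $E$ be the event that all of the following hold:

1. Every rival has $\langle v,\xi'\rangle\le\theta\sqrt{k'}$.
2. $\langle v^*,\xi'\rangle\le\theta\sqrt{k'}/5$.
3. $H_r\le C_2\sqrt m$.
4. The list of target scores has at least $cb\sqrt m-1$ records.

For small $c_1$, large $C_2$ and large $w$, each of the first three conditions fails with probability at most $1/24$. Lemma 4 then gives $\Pr(E)\ge1/8$. The event $E$ depends only on $\xi'$, because $\beta_\sigma$ vanishes at the tag positions of phase $r$.

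Suppose that $E$ holds and $Z>\theta+C_3/\sqrt\Lambda$. After dividing scores by $\sqrt{k'}$:

- every target scores at least $Z-C/\sqrt\Lambda$;
- every ordinary rival scores at most $\theta+CZ/\Lambda$;
- $v^*$ scores at most $\theta/5+3Z/4$.

For a large constant $C_3$, all targets therefore beat all rivals. Each record among the targets then beats the preceding $w$ k-mers. By independence and (8), this situation has probability at least $c/(ik)$.

Summing over $r$ and $i$,
$$\sum_{t\text{ in a period}}L_t\ \ge\ \sum_{i=1}^n\frac{c\,b\sqrt m}{i}\ \ge\ c\,b\sqrt m\,\ln n\ \ge\ c_\varepsilon\sqrt k\,\Lambda^{3/2}.$$
The period is at most $3w$, which proves Theorem 3. ∎

We can now state the main result.

**Theorem 4 (Main Theorem).** *Over any alphabet with at least two letters, the worst-case density of a Gaussian filter with max-pooling satisfies the following.*

1. *For all $k\ge1$ and $w\ge2$,*
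$$\frac{\sqrt{\min(k,w)}}{2w}\le D(k,w)\le C\,\frac{\sqrt{\min(k,w)}\,\ln^{3/2}w}{w}.$$
2. *As $w\to\infty$ with $k\ge w\ln^{13}w$,*
$$\frac{2/\sqrt\pi-o(1)}{\sqrt w}\le D(k,w)\le\frac{2+o(1)}{\sqrt w}.$$
3. *For fixed $\varepsilon>0$, as $w\to\infty$ with $\ln^3w\le k\le w^{1/2-\varepsilon}$,*
$$D(k,w)=\Theta\!\left(\frac{\sqrt k\,\ln^{3/2}w}{w}\right).$$

*Parts 2 and 3 remain true when the supremum is restricted to locally distinct sequences.*

*Proof.* Theorems 1–3 give all the upper bounds and the lower bound in part 3.

Suppose $k\ge w$, and let $x$ repeat the word $\mathtt A^k\mathtt C^k$. Its $2k$ k-mers are distinct. Each shift changes exactly one coordinate of the k-mer, and the changed coordinate cycles through all $k$ positions. Any $w$ consecutive increments of $Y$ are therefore i.i.d. $N(0,2)$. Sparre Andersen's formula gives
$$\rho(x)=2u_w=2\binom{2w}{w}4^{-w}. \tag{9}$$
This proves the lower bound in part 2, and in part 1 when $k\ge w$.

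Suppose $k<w$, and let $x$ repeat $\mathtt A^{k+w}\mathtt C^{k+w}$. For $1\le i\le k$, the $w$ k-mers before $\mathtt A^{k-i}\mathtt C^i$ take exactly the values $\mathtt A^{k-j}\mathtt C^j$ with $0\le j<i$. So $L_t=u_i$ at that position. Each of the two run boundaries contributes in this way to both $L$ and $R$. The period is at most $4w$, so $\rho(x)\ge ku_k/w\ge\sqrt k/(2w)$. ∎

## 4 Examples

### 4.1 A tandem repeat

Take $w=19$, the window length used in [7], and $k=19$. On the tandem repeat of $\mathtt A^{19}\mathtt C^{19}$, random minimizers have expected density exactly $0.1$. By (9), the Gaussian filter has expected density about $0.257$. Repetition can thus raise the density considerably. This is consistent with the experiments of [7], where the repeated word is random and its copies are mutated.

### 4.2 Ordinal inputs

Feed a Gaussian filter the real-valued signal $x_t=\cos(2\pi t/N)$ in place of a one-hot encoding. The scores form a sinusoid of period $N$, almost surely nonconstant. The pooled output changes at all but $O(w)$ positions per period, so the density tends to 1 as $N\to\infty$. Successive increments of this signal reinforce one another. Inequality (1) rules out that behavior for categorical data.

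### 4.3 A fixed filter

The guarantee also needs the random weights. Let the filter count the occurrences of $\mathtt C$. On the tandem repeat of $\mathtt A^k\mathtt C^k$, its scores rise for $k$ steps and then fall for $k$ steps. The density is $1-O(w/k)$.

## 5 Discussion

A Gaussian filter's response to similarity between k-mers has a cost that we can now quantify. For long filters, the guarantee $2/(w+1)$ of random minimizers weakens to order $1/\sqrt w$, and no further. As in [7], our results concern the filter at initialization.

The method also applies to lists of words that do not overlap. Along any list of $n\ge2$ words of length $k$, the total rise of the running maximum has mean $O(\sqrt{k\ln n})$. Lemma 1, used as in (2), then bounds the expected number of records by $O(\sqrt k\,\ln^{3/2}n)$. For binary words and centered Gaussian weights, this recovers the $O(k^2)$ bound of [8] at $n=2^k$ and improves it whenever $n=2^{o(k)}$. The proof of Theorem 3 shows that the new bound is tight in its range of parameters.

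Two gaps remain. First, outside the regimes of parts 2 and 3 of Theorem 4, and in particular when $k$ is comparable to $w$, we determine $D(k,w)$ only up to the factor $\ln^{3/2}w$.

Second, the constant for long filters lies between $2/\sqrt\pi$ and 2. We conjecture that (9) is exactly the worst case as $k\to\infty$, and we can prove an averaged form. Suppose $k$ is a multiple of the period of $x$. Then $d(s,t)$ depends only on $|s-t|$, so $L_t=R_t$ is a number $p_w$ that does not depend on $t$. Set $p_0=1$. Applying Slepian's inequality at each position of $w+1$ consecutive scores gives $\sum_{i=0}^wp_ip_{w-i}\le1$. Hence, for $0<z<1$,
$$\sum_{w\ge0}p_wz^w\le(1-z)^{-1/2}=\sum_{w\ge0}u_wz^w.$$
So when the window length is geometrically distributed, no such sequence does worse than the long homopolymer runs of (9) do in the limit.
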